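# Hausdorff Matching of Polyhedra: Approximate Symmetries and the Complexity of Lipschitz Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, in fixed dimension $N$ and at every tolerance, a polytope with $n$ vertices has $O(n^N)$ essentially different approximate symmetries. The exponent is sharp. Consequently, if the convex hull of the moving set has $n$ vertices, Lipschitz branch and bound solves Hausdorff matching under rigid motions within a factor $1+\epsilon$ using $O(n^N\epsilon^{-N(N+1)/2})$ distance evaluations, up to a logarithm of the ratio between the diameter and the (positive) optimum. Apart from that logarithm, no method based on such evaluations does better. For sets of $n$ non-crossing triangles in $R^3$ and fixed $\epsilon$, the time exponent is at most 5. For additive error $n^{-O(1)}$ we show that it is exactly 18, and exactly 9 under translations, provided the Strong Exponential Time Hypothesis holds.

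**Key words:** Approximate symmetry, Branch and Bound, Brascamp–Lieb inequality, Hausdorff matching

## 1. Introduction

To compare a measured object with a model, one has to find the position in which the model fits best. This paper studies the cost of that search when the fit is measured by the Hausdorff distance.

Let $A,B\subset R^N$ be nonempty compact sets, $N\ge2$. Define

$$h(A,B)\equiv\max_{x\in A}d(x,B),\qquad H(A,B)\equiv\max\{h(A,B),h(B,A)\}.$$

Let $G$ be the group of rigid motions, of dimension $k=N(N+1)/2$. In Section 5 we also allow the group of translations, with $k=N$. The matching problem is

$$H^*\equiv\min_{M\in G}f(M),\qquad f(M)\equiv H(A,MB).\tag{1}$$

By a *polyhedral surface of size $n$* we mean a union of at most $n$ simplices of dimension $N-1$ with pairwise disjoint relative interiors. It need not be connected. The following is known for such sets, where $\eta>0$ is arbitrarily small.

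- In $R^2$
  - Problem (1) can be solved in time $O(n^4\log^3n)$ under translations [4] and $O(n^6\log^2n)$ under rigid motions [12]. Rucklidge [21] gives corresponding lower bounds for the combinatorial complexity of $f$.
  - The translation problem is 3SUM-hard [9]. Bringmann and Nusser [11] prove nearly quadratic conditional lower bounds for point sets. Fischer [16] has recently revisited the hardness of 3SUM-hard geometric problems.
- In $R^3$
  - One value of $f$ can be computed in expected time $O(n^{2+\eta})$ [6].
  - The reference point method of Aichholzer et al. [5] finds a rigid motion within a factor 2.5 of the optimum, at the cost of $O(n^6)$ distance computations.
- In $R^N$
  - Wenk [22] solves the translation problem in time $O(n^{N^2+N}\log^2n)$. In $R^3$ the exponent is 12.

Llanas and Sainz [19] proved, for $N=3$, that $f$ is a Lipschitz function of the motion parameters. They proposed Lipschitz optimization as a replacement for the combinatorial algorithms and gave procedures for reducing its search space. They left open the comparison with other methods.

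The cost of Lipschitz optimization is governed by covering numbers of the nearly optimal sets [8]. For (1), the general estimate is $O((\Delta/\gamma)^k)$ evaluations for sets of diameter $\Delta$ and additive error $\gamma$; see Oles et al. [20]. For a relative error this gives no bound in terms of $n$, and it deteriorates as the match improves. Faster rates are known for least-squares registration, with constants that depend on the instance [13].

We determine the worst-case size of the nearly optimal sets and carry out the comparison.

- **Search space.** A polytope with $n$ vertices has $O(n^N)$ approximate symmetries, counted at the resolution of the tolerance. The bound is sharp, and it is uniform in the tolerance and in the shape (Theorem 1).
- **Relative error.** If $\mathrm{conv}(B)$ has $n$ vertices and $H^*>0$, branch and bound reaches $(1+\epsilon)H^*$ after $O(n^N(\epsilon^{-k}+\log(2+\mathrm{diam}B/H^*)))$ evaluations, for any compact $A$ (Theorem 2). Methods that learn about $A$ only by evaluating $f$ need $\Omega(n^N\epsilon^{-k})$ evaluations (Theorem 3). Compared with [5] in $R^3$, the factor drops from 2.5 to $1+\epsilon$ and the number of distance computations from $n^6$ to $n^3$, up to the logarithm.
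- **High precision.** Polyhedral surfaces in the unit ball of $R^3$ can be matched with additive error $\gamma$ in expected time $O(n^{3k+\eta}\log(1/\gamma))$ (Theorem 4). Under the Strong Exponential Time Hypothesis, error $n^{-O(1)}$ requires exponent at least $Nk$ in $R^N$ (Theorem 5). We claim no priority for the planar case of Theorem 5.

Section 2 relates nearly optimal motions to approximate symmetries.

Section 3 counts these symmetries.

Section 4 analyzes branch and bound.

Section 5 deals with high precision.

Throughout, $N$ is fixed and constants may depend on it. We write $\mathbb B$ for the closed unit ball, $e_i$ for the coordinate vectors, and $\|\cdot\|$ for the euclidean and operator norms. The support function of $K$ is $s_K(u)\equiv\max_{x\in K}u\cdot x$. Algorithms run on a real RAM that can find roots of polynomials of bounded degree.

## 2. Hausdorff Matching and Approximate Symmetries

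For a compact set $K$ and affine maps $M,M'$, define

$$\varrho_K(M,M')\equiv\max_{x\in K}\|Mx-M'x\|.$$

This quantity is unchanged if $K$ is replaced by its convex hull, or if both maps are composed on the left with an isometry. As in [19, Lemmas 1 and 7],

$$|f(M)-f(M')|\le H(MB,M'B)\le\varrho_B(M,M').\tag{2}$$

Let $\mathcal N_K(S,\delta)$ be the least number of sets of $\varrho_K$-diameter at most $\delta$ that cover $S$. Since $\varrho_K$ comes from a seminorm on a space of dimension $N(N+1)$, for every $t\ge1$ we have

$$\mathcal N_K(S,\delta)\le C(t)\,\mathcal N_K(S,t\delta),\tag{3}$$

with $C(t)$ independent of $K$. The set of *$\delta$-symmetries* of $K$ is

$$\mathrm{Sym}(K,\delta)\equiv\{M\text{ isometry of }R^N: H(K,MK)\le\delta\}.$$

PROPOSITION 1. *If $K=\mathrm{conv}(B)$ and $\delta>0$, then*

$$\mathcal N_B(\{M\in G:f(M)\le\delta\},2\delta)\le\mathcal N_K(\mathrm{Sym}(K,2\delta),2\delta).$$

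*Proof.* We may assume that some $M_0$ has $f(M_0)\le\delta$. If also $f(M)\le\delta$, then $H(B,M_0^{-1}MB)\le2\delta$. Taking convex hulls does not increase $H$. Hence $M\in M_0\,\mathrm{Sym}(K,2\delta)$. □

## 3. Number of Approximate Symmetries of a Polytope

The count rests on two lemmas. The first will show that a typical vertex has only $O(n^2)$ possible images. The second will show that $N$ independent vertices, with $m$ possible images each, admit only $O(m^{N/2})$ rotations.

### 3.1. CAPS IN TYPICAL DIRECTIONS

We use the reciprocity between a cap and its polar, familiar from polytope approximation [7].

LEMMA 1. *Let $K$ be a polytope with at most $n$ vertices, $\delta>0$ and $0<\alpha<1$. There are a set $U\subset\mathbb B$ with $\mathrm{vol}\,U\ge(1-\alpha)\mathrm{vol}\,\mathbb B$ and a set $X$ of at most $C(\alpha)n^2$ points such that*

$$u\in U,\quad x\in K,\quad u\cdot x\ge s_K(u)-2\delta\quad\Longrightarrow\quad d(x,X)\le\delta.$$

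*Proof.* For each vertex $v$ let $D_v=\{u\in\mathbb B:u\cdot v=s_K(u)\}$. These convex sets cover $\mathbb B$ and have disjoint interiors. Keep the vertices with $\mathrm{vol}\,D_v\ge\alpha\,\mathrm{vol}\,\mathbb B/(2n)$.

By John's theorem, each kept $D_v$ contains an ellipsoid $z+E$, with $E$ centered at the origin and $\mathrm{vol}\,E\ge N^{-N}\mathrm{vol}\,D_v$. Put $\beta=\alpha/(2N)$ and

$$U_v=(1-\beta)D_v+\beta z\subset D_v.$$

The union $U$ of these sets has relative volume at least $(1-\beta)^N(1-\alpha/2)\ge1-\alpha$.

Let $u\in U_v$ and let $x$ be as in the statement. For $e\in E$ we have $u+\beta e\in D_v$, so $(u+\beta e)\cdot(x-v)\le0$. Therefore

$$\beta\,e\cdot(x-v)\le u\cdot(v-x)\le2\delta.$$

Thus $x\in v+(2\delta/\beta)E^\circ$, where $E^\circ$ is the polar of $E$.

The semiaxes $a_i$ of $E$ are at most 1. Hence $v+(2\delta/\beta)E^\circ$ has semiaxes $2\delta/(\beta a_i)\ge\delta$, and it can be covered by $C\prod_i(\beta a_i)^{-1}\le C(\alpha)n$ balls of radius $\delta$. Let $X$ consist of the centers of these balls, over all kept vertices. □

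### 3.2. ROTATIONS OF A FRAME

We use Zhang's endpoint perturbed Brascamp–Lieb inequality [25]. Let $\pi_1,\dots,\pi_m$ be surjective linear maps from $R^d$ to euclidean spaces, and let $p_i>0$. Suppose that

$$\int\prod_i(g_i\circ\pi_i)^{p_i}\le C\prod_i\Big(\int g_i\Big)^{p_i}\quad\text{for all measurable }g_i\ge0.\tag{4}$$

Then there are $\kappa_0,C'>0$ with the following property. If each $\mathcal T_i$ is a finite family of unit neighborhoods of affine subspaces, whose directions lie within $\kappa_0$ of $\ker\pi_i$ in the Grassmannian, then

$$\int_{R^d}\prod_i\Big(\sum_{T\in\mathcal T_i}\mathbf 1_T\Big)^{p_i}\le C'\prod_i|\mathcal T_i|^{p_i}.\tag{5}$$

We apply this on the space of skew-symmetric $N\times N$ matrices, with $\pi_i(Y)=(Y_{ji})_{j\ne i}$ and $p_i=1/2$ for $i=1,\dots,N$. Each coordinate $Y_{ij}$, $i<j$, occurs in exactly two of the maps. Hence (4) holds by Finner's inequality [15].

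For $N=2$, (5) is the Schwarz inequality, and for $N=3$ it is Guth's multilinear Kakeya theorem [17]. The idea of representing the motions that send one point to another as a flat in the space of motions goes back to the framework of Elekes and Sharir [14].

LEMMA 2. *Let $v_1,\dots,v_N\in\mathbb B$ satisfy $|\det(v_1,\dots,v_N)|\ge c>0$, and let $X$ be finite. Let $F\subset O(N)$ have pairwise distances greater than $\delta>0$, and suppose that $d(Rv_i,X)\le2\delta$ for all $R\in F$ and all $i$. Then*

$$|F|\le C(c)\,|X|^{N/2}.$$

*Proof.* Constants in this proof may depend on $c$. The matrix $V$ with columns $v_i$ and its inverse have bounded norms.

Let $\kappa<1$ be a small constant. Split $O(N)$ into boundedly many parts of diameter at most $\kappa$, and treat each part separately. Replacing $F,X$ by $R_0^{-1}F,R_0^{-1}X$ for some $R_0$ in the part, we may assume that $\|R-I\|\le\kappa$ on $F$.

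Define the skew-symmetric matrices

$$\Omega_R=(R-I)(R+I)^{-1},\qquad Y_R=V^t\Omega_RV.$$

The map $R\mapsto Y_R$ is bi-Lipschitz on $F$ with bounded constants. Moreover,

$$\Omega_R(Rv+v)=Rv-v\quad\text{for all }v.\tag{6}$$

Fix $i$ and $x\in X$, and let $F_{i,x}=\{R\in F:\|Rv_i-x\|\le2\delta\}$. If this set is nonempty, choose $R'$ in it and put

$$y=\tfrac12V^{-1}(R'v_i+v_i)=e_i+O(\kappa).$$

For $R\in F_{i,x}$ we have $\|Rv_i-R'v_i\|\le4\delta$. By (6), $(\Omega_R-\Omega_{R'})(R'v_i+v_i)=O(\delta)$. Hence

$$(Y_R-Y_{R'})y=O(\delta).$$

If $Z$ is skew-symmetric and $w=Zy$, then $Z-(wy^t-yw^t)/\|y\|^2$ is skew-symmetric and annihilates $y$. Therefore all $Y_R$ with $R\in F_{i,x}$ lie within $O(\delta)$ of the affine subspace

$$Y_{R'}+\{Z\text{ skew-symmetric}:Zy=0\}.$$

Its direction depends continuously on $y$ and equals $\ker\pi_i$ when $y=e_i$. It is within $\kappa_0$ of $\ker\pi_i$ if $\kappa$ is small enough.

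For each $i$ we obtain at most $|X|$ subspaces. The balls of radius $c'\delta$ around the points $Y_R$ are disjoint for a small constant $c'$. Each ball lies in the $C\delta$-neighborhood of a subspace from every one of the $N$ families. After scaling by $1/(C\delta)$, the left side of (5) is at least a constant times $|F|$. □

### 3.3. THE SHARP BOUND

THEOREM 1. *For every polytope $K\subset R^N$ with at most $n$ vertices and every $\delta>0$,*

$$\mathcal N_K(\mathrm{Sym}(K,\delta),\delta)\le C_N\,n^N.$$

*For $N\ge2$, the order $n^N$ is attained.*

*Proof.* We use induction on $N\ge1$.

Let $v(u)$ be the vertex of $K$ that maximizes $u\cdot x$. For almost every $u$ it is unique and equals $\nabla s_K(u)$. Let $g$ be a standard Gaussian vector. Integration by parts gives

$$p_K\equiv\mathrm E[s_K(g)g]=\mathrm E[v(g)],\qquad T_K\equiv\mathrm E[s_K(g)(gg^t-I)]=\mathrm E[v(g)g^t].$$

The point $p_K\in K$ is the Steiner point, used for matching in [5]. It commutes with isometries. The matrix $T_K$ is symmetric, and $T_{RK}=RT_KR^t$ for $R\in O(N)$. Both are Lipschitz in $K$, because $|s_K(g)-s_{K'}(g)|\le H(K,K')\|g\|$.

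Take $p_K$ as the origin. If $x\mapsto Rx+t$ is a $\delta$-symmetry, then $\|t\|=O(\delta)$, and $R$ is an $O(\delta)$-symmetry. By (3), after renaming $\delta$, it suffices to cover

$$S=\mathrm{Sym}(K,\delta)\cap O(N)$$

by $O(n^N)$ sets of diameter $O(\delta)$.

This is trivial if $N=1$ or $K$ is a point. Otherwise scale so that $\max_{x\in K}\|x\|=1$. Then $\varrho_K(R,R')\le\|R-R'\|$, and we may assume $\delta\le1$.

Since $K$ contains the origin and a unit vector,

$$\mathrm{tr}\,T_K=\mathrm E\,s_K(g)\ge\mathrm E\max\{0,g_1\}>1/3.$$

So the largest eigenvalue of $T_K$ exceeds $1/(3N)$. There are two cases.

(1) *The smallest eigenvalue is less than $1/(6N)$.* Then two consecutive eigenvalues differ by at least $1/(6N^2)$. Split the spectrum there, and let $R^N=V_1\oplus V_2$ be the corresponding orthogonal decomposition, with dimensions $N_1,N_2<N$.

For $R\in S$ we have $\|RT_K-T_KR\|=O(\delta)$. In an eigenbasis, the entries of this commutator are $R_{ij}(\lambda_j-\lambda_i)$. Hence the off-diagonal blocks of $R$ are $O(\delta)$, and the singular values of its diagonal blocks are $1-O(\delta^2)$. It follows that

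$$\|R-R_1\oplus R_2\|=O(\delta)\quad\text{for some }R_i\in O(V_i).$$

Let $K_i$ be the projection of $K$ on $V_i$. It has at most $n$ vertices. As $R_1\oplus R_2$ is an $O(\delta)$-symmetry of $K$, each $R_i$ is an $O(\delta)$-symmetry of $K_i$.

By induction, the maps $R_i$ fall into $O(n^{N_i})$ classes of $\varrho_{K_i}$-diameter $O(\delta)$. Also,

$$\varrho_K(R_1\oplus R_2,R_1'\oplus R_2')\le\varrho_{K_1}(R_1,R_1')+\varrho_{K_2}(R_2,R_2').$$

Thus $S$ falls into $O(n^{N_1+N_2})$ classes of diameter $O(\delta)$.

(2) *All eigenvalues are at least $1/(6N)$.* For every unit vector $e$, the Schwarz inequality gives

$$\frac1{6N}\le\mathrm E[(e\cdot v(g))(e\cdot g)]\le\big(\mathrm E(e\cdot v(g))^2\big)^{1/2}.$$

Choose $u_1,\dots,u_N$ independently and uniformly in $\mathbb B$. The vertices $v_i=v(u_i)$ have the distribution of $v(g)$. Expanding the determinant, we obtain

$$\mathrm E\det(v_1,\dots,v_N)^2=N!\,\det\mathrm E[v(g)v(g)^t]\ge(6N)^{-2N}\equiv2c.$$

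Since $|\det(v_1,\dots,v_N)|\le1$, it is at least $c$ with probability at least $c$.

Apply Lemma 1 with $\alpha=c/(2N)$. Let $R\in S$ and suppose that $Ru_i\in U$. Take $x\in K$ with $\|x-Rv_i\|\le\delta$. Then

$$Ru_i\cdot x\ge s_{RK}(Ru_i)-\delta\ge s_K(Ru_i)-2\delta,$$

and so $d(Rv_i,X)\le2\delta$.

Each $Ru_i$ is uniform in $\mathbb B$. Therefore, for each $R\in S$, with probability at least $c-N\alpha=c/2$,

$$|\det(v_1,\dots,v_N)|\ge c\quad\text{and}\quad d(Rv_i,X)\le2\delta\ \text{ for all }i.\tag{7}$$

Let $F\subset S$ be a maximal set with pairwise operator distances greater than $\delta$. By averaging, some choice of $u_1,\dots,u_N$ satisfies (7) for at least $c|F|/2$ elements of $F$. Lemma 2 gives

$$|F|=O(|X|^{N/2})=O(n^N).$$

The balls of radius $\delta$ around $F$ cover $S$. This completes the induction.

For sharpness, let $\mathcal P$ be the convex hull of a net of at most $n$ points on the unit sphere, with angular radius $O(n^{-1/(N-1)})$. For large $n$,

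$$(1-\delta)\mathbb B\subset\mathcal P\subset\mathbb B,\qquad\delta=Cn^{-2/(N-1)}.\tag{8}$$

Every rotation is a $\delta$-symmetry of $\mathcal P$, and $\varrho_{\mathcal P}(R,R')\ge(1-\delta)\|R-R'\|$. Any covering therefore has $\Omega(\delta^{-N(N-1)/2})=\Omega(n^N)$ sets. □

## 4. Complexity of Lipschitz Branch and Bound

In this section, $G$ is the group of rigid motions and $\Delta=\mathrm{diam}B>0$. The algorithm is given $B$ and one point $x_0\in A$, and it may evaluate $f$.

### 4.1. UPPER BOUND

Euler angles do not reflect the fact that a thin body hardly moves when it turns about its axis. We describe a motion instead by the images of $N+1$ points of $B$.

Choose $p_0\in B$. For $j=1,\dots,N$, let $p_j\in B$ be farthest from the affine hull of $p_0,\dots,p_{j-1}$. Define

$$\Phi(M)\equiv(Mp_0,\dots,Mp_N)\in R^{N(N+1)},\qquad L_N\equiv2^{N+1}\sqrt N.$$

LEMMA 3. *For all $M,M'\in G$,*

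$$\|\Phi(M)-\Phi(M')\|_\infty\le\varrho_B(M,M')\le L_N\|\Phi(M)-\Phi(M')\|_\infty.$$

*Proof.* The first inequality is immediate.

Let $q_j$ be the component of $p_j-p_0$ orthogonal to the preceding differences. The choice of $p_j$ gives $|q_j\cdot(x-p_0)|\le\|q_j\|^2$ for all $x\in B$. Write $x-p_0=\sum_jc_j(p_j-p_0)$, with $c_j=0$ whenever $q_j=0$.

Taking inner products with $q_j$ gives $|c_j|\le1+\sum_{i>j}|c_i|$, so $\sum_j|c_j|\le2^N-1$. Thus $x$ is an affine combination of the $p_j$ whose coefficients have absolute sum less than $2^{N+1}$. □

The set $\Phi(G)$ is semialgebraic, of bounded complexity and of dimension at most $k$. We use the following property of such sets [24, Chapter 5]: if a cube is divided into equal cubes, with $m$ along each edge, then $O(m^k)$ of them meet the set.

Given $0<\epsilon\le1$ and $\gamma\ge0$, the procedure is the following.

1. Let $M_0$ be the translation taking $p_0$ to $x_0$. Start with the cube of center $(x_0,\dots,x_0)$ and side $r=2(f(M_0)+\Delta)$.
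2. For each current cube $Q$, choose $M_Q\in G$ with $\Phi(M_Q)\in Q$ and evaluate $f(M_Q)$. Discard $Q$ if there is no such motion. Let $\bar f$ be the least value found so far.
3. If $2L_Nr\le\epsilon\bar f+\gamma$, return a motion of value $\bar f$.
4. Discard the cubes with $f(M_Q)-L_Nr>\bar f$. Halve all edges of the others, replace $r$ by $r/2$, and go to step 2.

Choosing $M_Q$ is an algebraic problem of bounded size and takes constant time.

THEOREM 2. *Let $A$ be compact, let $\mathrm{conv}(B)$ be a polytope with at most $n$ vertices, and suppose that $H^*+\gamma>0$. The procedure returns a motion with $f(M)\le(1+\epsilon)H^*+\gamma$ after*

$$O\Big(n^N\Big(\epsilon^{-k}+\log\Big(2+\frac{\Delta}{H^*+\gamma}\Big)\Big)\Big)$$

*evaluations. The constant depends only on $N$.*

*Proof.* Let $M^*$ be optimal. Every point of $M^*B$ is within $H^*+\Delta$ of $x_0$, so the first cube contains $\Phi(M^*)$. By (2), $f(M_0)\le2H^*+2\Delta$. The first side is therefore $O(H^*+\Delta)$.

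By (2) and Lemma 3, a cube containing $\Phi(M^*)$ has $f(M_Q)\le H^*+L_Nr$ and is never discarded. Hence $\bar f\le H^*+L_Nr$ at every level. On stopping,

$$(1+\epsilon)\bar f\le(1+\epsilon)H^*+2L_Nr\le(1+\epsilon)H^*+\epsilon\bar f+\gamma,$$

which is the required accuracy.

A cube that survives step 4 satisfies $f(M_Q)\le\delta\equiv H^*+2L_Nr$. By Proposition 1 and Theorem 1, these motions lie in $O(n^N)$ sets of $\varrho_B$-diameter at most $2\delta$. The image of each such set under $\Phi$ meets $O((\delta/r)^k)$ cubes of the current grid. So the next level has

$$O\big(n^N(1+(H^*/r)^k)\big)$$

cubes.

Step 4 is reached only while $2L_Nr>\epsilon H^*+\gamma$. The terms $(H^*/r)^k$ thus form a geometric progression with sum $O(\epsilon^{-k})$. The number of levels is $O(\log(1/\epsilon)+\log(2+\Delta/(H^*+\gamma)))$. Summing over the levels gives the bound. □

Evaluating $f$ by the algorithm of [6], we obtain

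COROLLARY 1. *For polyhedral surfaces of size $n$ in $R^3$ with $H^*+\gamma>0$, a rigid motion with $f(M)\le(1+\epsilon)H^*+\gamma$ can be found in expected time*

$$O\big(n^{5+\eta}(\epsilon^{-6}+\log(2+\Delta/(H^*+\gamma)))\big).$$

### 4.2. LOWER BOUND

THEOREM 3. *For all large $n$ and small $\epsilon$, there are a solid polyhedron $B$ and a family of solid polyhedra $A$, all with the same convex hull of at most $n$ vertices, with the following property. Any randomized algorithm that distinguishes between the sets $A$ only by evaluating $f$, and returns $M$ with $f(M)\le(1+\epsilon)H^*$ with probability at least $2/3$, makes $\Omega(n^N\epsilon^{-k})$ evaluations in the worst case.*

*Proof.* Take $\mathcal P$ and $\delta$ from (8). Fix affinely independent points $c_0,\dots,c_N\in\frac12\mathbb B$ whose mutual distances are all different. Put $\rho=6\sqrt N\epsilon\delta$, with $\epsilon$ so small that $\rho\le\delta$.

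For a rigid motion $W$ with $\|W(0)\|\le\delta$, define

$$B=\mathcal P\setminus\bigcup_i\{x:\|x-c_i\|_\infty<3\delta\},\qquad A_W=\mathcal P\setminus\bigcup_i\{x:\|x-Wc_i\|_\infty<\rho\}.$$

Let $f_W$ be the corresponding objective. In the $i$th cavity of $B$, the distance to $B$ is $3\delta-\|x-c_i\|_\infty$. Since $H(\mathcal P,W\mathcal P)\le2\delta$,

$$f_W(W)\le\max\{2\delta,\ 3\delta-\rho/\sqrt N\}=3\delta(1-2\epsilon).$$

A correct output must therefore satisfy $f_W(M)<3\delta$.

Say that $M$ *hits* $W$ if every $Mc_i$ lies in a cavity of $A_W$. We claim that otherwise

$$f_W(M)=\max\{H(\mathcal P,M\mathcal P),3\delta\}.\tag{9}$$

The inequality $\le$ holds because all cavities are interior and have depth at most $3\delta$. Taking convex hulls gives $f_W(M)\ge H(\mathcal P,M\mathcal P)$. It remains to consider $H(\mathcal P,M\mathcal P)<3\delta$. Then

$$Mc_i+\tfrac14\mathbb B\subset M\mathcal P\subset\mathcal P+3\delta\mathbb B,$$

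so every $Mc_i$ belongs to $\mathcal P$. One of them belongs to $A_W$, and its distance to $MB$ is $3\delta$. This proves (9).

If $M$ hits $W$, each $Mc_i$ is within $\sqrt N\rho$ of some $Wc_j$. As the mutual distances are different and $\rho$ is small, $j=i$. Affine independence then gives $\varrho_{\mathbb B}(M,W)\le C\rho$.

Choose a family $\mathcal W$ of admissible motions with pairwise $\varrho_{\mathbb B}$-distances greater than $2C\rho$. We can take

$$|\mathcal W|=\Omega\big((\delta/\rho)^N\rho^{-N(N-1)/2}\big)=\Omega(n^N\epsilon^{-k}).$$

No motion hits two members of $\mathcal W$.

Consider an algorithm making at most $q$ evaluations. Fix its random choices and answer its queries by (9), which does not involve $W$. Its queries and its output hit at most $q+1$ members of $\mathcal W$. On all other members it follows the same run and fails. Averaging gives $q+1\ge2|\mathcal W|/3$. □

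We remark that

- In these instances $H^*\ge3\delta-\rho\ge2\delta$, so the logarithm in Theorem 2 is $O(\log n)$. On them, the two bounds agree up to a constant when $\epsilon^{-k}\ge\log n$.
- Theorem 2 involves only the convex hull of $B$. Since the two sets can be exchanged, it is enough that one of them is polyhedral.

## 5. Complexity of Matching with High Precision

In this section, $G$ is either the group of translations or the group of rigid motions, and $k=\dim G$.

### 5.1. AN ALGORITHM IN $R^3$

We combine three known results. All polynomials and semialgebraic sets in them have bounded complexity.

- (F1) The union of the $\delta$-neighborhoods of $n$ disjoint triangles in $R^3$ has complexity $O(n^{2+\eta})$ [3]. Consequently, its complement can be decomposed into $O(n^{2+\eta})$ semialgebraic cells, within the same expected time [2, Theorem 2.1 and Section 5.2].
- (F2) Given $m$ polynomials on $R^k$, one can compute in time $O(m^k)$ a set of $O(m^k)$ points that meets every realizable sign condition [10, Chapter 13].
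- (F3) Given $m$ semialgebraic sets in $R^k$, after expected preprocessing time $O(m^{k+\eta})$, membership in their union can be tested in time $O(\log m)$ [1].

THEOREM 4. *Let $A,B\subset\mathbb B$ be polyhedral surfaces of size $n$ in $R^3$, and let $0<\gamma\le1/2$. A motion with $f(M)\le H^*+\gamma$ can be found in expected time $O(n^{3k+\eta}\log(1/\gamma))$.*

*Proof.* Shrink and perturb the triangles so that those of each surface are disjoint and in general position, changing $f$ by at most $\gamma/4$. By bisection to accuracy $\gamma/2$, it suffices to find, for a given $\delta$, a motion with $f(M)\le\delta$ whenever one exists.

Decompose $\{x:d(x,A)>\delta\}$ and $\{x:d(x,B)>\delta\}$ by (F1). Then $f(M)>\delta$ exactly when $M$ of a triangle of $B$ meets a cell of the first set, or $M^{-1}$ of a triangle of $A$ meets a cell of the second. By quantifier elimination, these are $m=O(n^{3+\eta})$ semialgebraic conditions of bounded complexity on $M$.

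Translations are parametrized by $R^3$. Rigid motions are covered by four rational maps from $R^6$, obtained by setting one quaternion coordinate equal to 1.

In each parametrization, apply (F2) to the polynomials of the $m$ conditions, and test the resulting points by (F3). The feasible set is a union of sign conditions, so it contains one of these points if it is nonempty. The expected time is $O(m^{k+\eta})$. Renaming $\eta$ gives the result. □

### 5.2. A CONDITIONAL LOWER BOUND IN $R^N$

We assume the randomized Strong Exponential Time Hypothesis (SETH) [18], in the model of computation under consideration. It states that for each $\eta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas in $\nu$ variables has no bounded-error algorithm of time $O(2^{(1-\eta)\nu})$.

We first encode assignments in motions. Chinese remaindering was used in geometric reductions by Williams [23].

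Fix $q$, let $\nu$ be large, and put $\lambda=2^{-5\nu}$. A *probe* consists of rational vectors $u,c\in R^N$ and a closed rational interval $J\subset[0,2]$. We call $c$ its center. Its *reading* at $M$ is

$$\varphi(M)\equiv u\cdot(Mc-c)/\lambda.$$

LEMMA 4. *From a $q$-CNF formula one can compute, in polynomial time, integers $L=\nu^{O(1)}$ and $P=2^{\nu/k+o(\nu)}$ and at most $L$ probes with the following properties. The centers have norms at most $L$ and mutual distances at least 1. All coordinates of the vectors $u$ lie in $[1/L,L]$. Moreover:*

*(a) If the formula is satisfiable, some $M\in G$ satisfies $\|Mx-x\|\le LP\lambda(1+\|x\|)$ for all $x$, and $d(\varphi(M),J+\mathbb Z)\ge1/L$ for all probes.*

*(b) If it is not satisfiable, every $M\in G$ satisfies $\varphi(M)\in J+\mathbb Z$ for some probe.*

*Proof.* For $Mx=Rx+t$, let $Y=[R-I\mid t]/\lambda$, an $N\times(N+1)$ matrix. With $\hat c=(c,1)$, the reading is $u^tY\hat c$. Call *free* the positions of the last column and, for rigid motions, also the positions $(i,j)$ with $i<j\le N$. There are $k$ free positions.

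*Encoding.* Divide the variables into $\lceil\nu/\beta\rceil$ blocks of size at most $\beta=\lceil2\log_2\nu\rceil$. Label the blocks by different primes $p\in(2^\beta,2^{\beta+1})$. Distribute them evenly among the free positions, and let $(i_p,j_p)$ be the position of block $p$. Let $P$ be the largest product of the primes at one position. Then $P=2^{\nu/k+o(\nu)}$.

An integer matrix $Z$ encodes an assignment: block $p$ receives the last binary digits of $Z_{i_pj_p}\bmod p$. By the Chinese remainder theorem, every assignment is encoded by some $Z=[\Omega\mid z]$ with entries bounded by $P$, where $\Omega$ is skew-symmetric (zero for translations).

*Clause probes.* Consider a clause and a tuple $(r_p)$ of residues for its blocks that falsifies it. There are $\nu^{O(1)}$ such pairs. Let $\mu=\nu^{O(1)}$ be the product of the primes of these blocks. Choose $u'\in\mathbb Z^N$, $x\in\mathbb Z^{N+1}$ and $r\in\mathbb Z$, with all entries in $\{1,\dots,\mu\}$, such that

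$$u'\equiv e_{i_p},\qquad x\equiv e_{j_p},\qquad r\equiv r_p\pmod p\quad\text{for all }p\mid\mu.$$

Then $u'^tZx\equiv r\pmod\mu$ exactly when $Z$ has the residues $(r_p)$. Use the probe

$$u=\frac{x_{N+1}}{\mu}u',\qquad c=\frac{(x_1,\dots,x_N)}{x_{N+1}},\qquad J=\Big[\frac{r-1/4}\mu,\frac{r+1/4}\mu\Big].$$

Its reading is $u'^tYx/\mu$. By adding polynomially bounded multiples of $\mu$ to $x_1$, we make the first coordinates of these centers at least $4N$ and at least 1 apart.

*Integrality probes.* Let $u^{(1)},\dots,u^{(N)}$ be the rows of the matrix $(\min\{i,j\})$, which has determinant 1. For each $i$, use the probes

$$u=u^{(i)},\qquad c\in3ie_1+\{0,e_1,\dots,e_N\},\qquad J=[\omega,1-\omega].$$

For fixed $i$, the vectors $\hat c$ form a basis of $\mathbb Z^{N+1}$. So if none of these readings is in $J+\mathbb Z$, then $Y$ is within $O(\omega)$ of an integer matrix $Z$. Choose $\omega=\nu^{-O(1)}$ so small that this implies $|u'^t(Y-Z)x|\le1/4$ for all clause probes.

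To prove (b), we may assume that such a $Z$ exists. Its assignment falsifies a clause, and the corresponding probe has its reading in $J+\mathbb Z$.

To prove (a), let $Z=[\Omega\mid z]$ encode a satisfying assignment, and take $Mx=e^{\lambda\Omega}x+\lambda z$. Then $Y-Z=O(\lambda P^2)$ is exponentially small. The distance from $u^tZ\hat c$ to $J+\mathbb Z$ is $\omega$ for an integrality probe and at least $3/(4\mu)$ for a clause probe. A sufficiently large polynomial $L$ gives all the assertions. □

Next we realize each probe by holes in the neighborhood of one surface and walls in the other. Multiplying features of the two sets in this way is in the spirit of [21] and [9].

THEOREM 5. *Assume SETH, and fix $N\ge2$ and $\eta>0$. No randomized algorithm approximates $H^*$ with additive error $n^{-11Nk}$ in time $O(n^{Nk-\eta})$ for all polyhedral surfaces $A,B\subset\mathbb B$ of size $n$ with rational coordinates of $O(\log n)$ bits.*

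*Proof.* Apply Lemma 4 to a $q$-CNF formula.

*Parameters.* Fix rational points $w_0,\dots,w_N$ whose convex hull contains $\mathbb B$, such that all distances among $0,w_0,\dots,w_N$ are different. Put $v_i=C_1Lw_i$, with $C_1$ a large integer constant, and $\Sigma=\mathrm{conv}\{v_0,\dots,v_N\}$.

Choose an integer constant $C_2$ so that the motion in Lemma 4(a) moves every point of $\Sigma$ by at most $\rho=C_2L^2P\lambda$. Define

$$a=\frac1{10N},\qquad\tau=2N\rho,\qquad\theta=\frac1{10NL^3},\qquad\sigma=8L\theta\lambda,$$

$$Q=NL\tau/\lambda=2^{\nu/k+o(\nu)},\qquad b=\lceil Q^{1/N}\rceil,\qquad m=b^{N-1}.$$

The quantities $\sigma$, $\lambda m$ and $\tau m$ are exponentially small in $\nu$.

*Cages.* For a probe $(u,c,J)$ and $j=1,\dots,N-1$, let

$$X_j=\{\lambda b^{j-1}i/u_j:i=0,\dots,b-1\},\qquad\Pi_j=\{z\in[-a,a]^{N-1}:d(z_j,X_j)\ge\sigma\}.$$

Points of $X_j$ are more than $2\sigma$ apart, so $\Pi_j$ consists of $b+1$ boxes. The *cage* is the union of disjoint parallel plates

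$$\Gamma=\bigcup_j\Pi_j\times\Big\{\pm\Big(a-\frac{j\sigma^2}{2N}\Big)\Big\}.$$

Its *holes* are the points $x\in X_1\times\dots\times X_{N-1}\times\{0\}$. They satisfy $\|x\|\le Lm\lambda$, and $u\cdot x/\lambda$ runs through $0,\dots,m-1$. Two properties hold.

- (C1) If $\|z\|_\infty\le a/2$ and $d(z,\Gamma)>a$, then $\|z-x\|_\infty\le\sigma$ for some hole $x$.

  Indeed, for each $j$, one copy of $\Pi_j$ is at vertical distance at most $a-|z_N|$ from $z$. Hence $d(z_j,X_j)<\sigma$. The horizontal distance to that plate is then at most $\sigma$. So $a<a-|z_N|+\sigma$, which gives $|z_N|<\sigma$.

- (C2) If $x$ is a hole and $|s|\le\sigma/2$, then $d(x+se_1,\Gamma)\ge a+\sigma^2$.

  Indeed, the horizontal distance to every plate is at least $\sigma/2$. So the distance is at least $\sqrt{a^2+\sigma^2/4}-\sigma^2/2\ge a+\sigma^2$.

*Walls.* Let $J'\subset J$ be a rational $\theta$-net of $J$ with $O(1/\theta)$ points. The *walls* are the parallel polytopes

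$$\{z:\|z\|_\infty\le a/4,\ u\cdot z=\lambda(l+y)\},\qquad y\in J',\quad l\in m\mathbb Z,\quad|l|\le Q+m+2.$$

There are $O(b/\theta)$ walls, and they are disjoint from the cage.

*The sets.* Let $B$ consist of the points $v_i$ and the cages, each translated to the center of its probe. Let $A$ consist of the points $v_i\pm(a-\rho)e_j$, the same cages, and the walls, translated in the same way. All cages and walls lie in $\Sigma$.

Suppose that $Mx=Rx+t$ moves every point of $\Sigma$ by at most $\tau$. Then $\|R-I\|\le\tau$, since $\mathbb B\subset\Sigma$. For a hole $x$ with $u\cdot x=\lambda i$ and any vector $e$,

$$\frac{u\cdot(M(c+x+e)-c)}\lambda=\varphi(M)+i+\frac{u\cdot Re}\lambda+\xi,\tag{10}$$

where $\xi=u\cdot(R-I)x/\lambda$ satisfies $|\xi|\le NL^2\tau m\le\theta$.

*Satisfiable formulas give $H^*\le a$.* Take $M$ from Lemma 4(a). Every cage point moves by at most $\rho\le a$. Every point $v_i\pm(a-\rho)e_j$ is within $a$ of $Mv_i$. Only the walls remain to be checked.

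Suppose that a point $p$ of a wall has $d(p,MB)>a$. Since $\|M^{-1}p-p\|=\|p-Mp\|\le\tau$, (C1) gives $M^{-1}p=c+x+e$, with $x$ a hole and $\|e\|_\infty\le\sigma$. By (10),

$$|l+y-\varphi(M)-i|\le8NL^2\theta+\theta<1/L.$$

This contradicts Lemma 4(a).

*Unsatisfiable formulas give $H^*\ge a+\sigma^2$.* Suppose that $h(A,MB)<a+\sigma^2$.

Each of the points $0,v_0,\dots,v_N$ is within $L+1$ of $A$, and each point of $B$ is within $L+1$ of one of them. So $M^{-1}$ takes each of these points to within $2L+3$ of one of them. Their mutual distances are different multiples of $C_1L$. For large $C_1$, each point must therefore go near itself.

Consequently, the point of $MB$ nearest to $v_i\pm(a-\rho)e_j$ is $Mv_i$. Using both signs, every coordinate of $Mv_i-v_i$ has absolute value at most $\rho+\sigma^2\le2\rho$. By convexity, $M$ moves all of $\Sigma$ by at most $\tau$, and (10) applies.

By Lemma 4(b), some probe has $\varphi(M)=\zeta+y_0$ with $\zeta\in\mathbb Z$ and $y_0\in J$. As $|\varphi(M)|\le Q$, we have $|\zeta|\le Q+2$. Choose $i\in\{0,\dots,m-1\}$ with $l=\zeta+i\in m\mathbb Z$. Let $x$ be the corresponding hole, and take $y\in J'$ with $|y-y_0|\le\theta$.

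Since $u\cdot Re_1\ge1/L-NL\tau\ge1/(2L)$, the right side of (10) equals $l+y$ for some $e=se_1$ with

$$|s|\le4L\theta\lambda=\sigma/2.$$

The point $M(c+x+se_1)$ is within $a/4$ of $c$, so it lies on a wall of $A$. By (C2), its distance to the moved cage is at least $a+\sigma^2$. The other parts of $MB$ are at distance more than $1/2$. This is a contradiction.

*Running time.* Replace the isolated points by $(N-1)$-simplices of diameter at most $\sigma^2/10$ containing them. Triangulate the plates and walls, and scale both sets into $\mathbb B$. We obtain polyhedral surfaces of size

$$n=b\,\nu^{O(1)}=2^{\nu/(Nk)+o(\nu)},$$

constructed in time $n\nu^{O(1)}$, with coordinates of $O(\nu)=O(\log n)$ bits.

The gap between the two cases is $2^{-10\nu-o(\nu)}$, which exceeds $2n^{-11Nk}$. An algorithm as in the statement, where we may assume $\eta\le1$, would decide the formula in time $2^{(1-\eta/(Nk))\nu+o(\nu)}$ for every $q$. This contradicts SETH. □

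We remark that

- For $N=3$, the exponents 9 and 18 agree with Theorem 4.
- For $N=2$, the exponents 4 and 6 agree with [4] and [12].
- For translations in $R^N$, the exponent is at least $N^2$. The quadratic growth of the exponent in [22] is thus necessary under SETH.

## 6. Conclusion

When the convex hull of one set has $n$ vertices, the rigid motions of value at most $\delta$ fit into $O(n^N)$ cells of size $\delta$, for every $\delta$. Lipschitz branch and bound finds these cells using only values of the objective, and its number of evaluations is optimal up to a logarithm.

For polyhedral surfaces in $R^3$, this gives a quantitative justification of the approach of Llanas and Sainz:

- Any fixed relative error is reached in time $n^{5+\eta}$, up to a logarithm of the ratio between the diameter and the optimum.
- Polynomially small additive error is reached in time $n^{18+\eta}$, and under SETH the exponent 18 cannot be lowered.

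Three questions are not settled here. The time in Corollary 1 might be reduced by sharing work between evaluations. We have no algorithm that attains the exponent $Nk$ for $N\ge4$. Finally, the surfaces in Theorem 5 are disconnected, and the exponent of high-precision matching for convex polyhedra remains to be determined.
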